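# Minimax-Optimal Hierarchical Federated Learning with Anchored Momentum in Multi-Tier Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal convergence rate of worker-edge-cloud federated learning under smoothness and bounded gradient diversity. Our algorithm, HierAM, combines Nesterov momentum with one anchor and one correction per tier. For convex losses, $T$ local iterations and $K_j$ aggregations at tier $j$, its error is at most
$$\frac{2\beta R^2}{T^2}+2\sum_j\min\Big\{\frac{\beta R^2}{K_j^2},\frac{\Delta_jR}{K_j}\Big\},$$
where $\beta$ is the smoothness, $R$ bounds the distance to a minimizer, and $\Delta_j$ is the diversity at tier $j$. This holds at every depth. For three tiers, we prove a matching lower bound against all randomized algorithms. For long runs on wide hierarchies, we prove that the whole sum is necessary, with a constant independent of the depth. If only the global loss is convex, we show that the optimal diversity terms at fixed depth become $\Delta_jR/\sqrt{K_j}$. We also treat non-convex global losses and derive order-optimal aggregation periods in closed form.

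## I. Introduction

Federated learning (FL) trains a model on data that remain with their owners [2]. In its two-tier form, every worker exchanges updates with a remote cloud. A three-tier network inserts edge nodes, which aggregate nearby workers often and contact the cloud rarely [3]. Training then consumes three resources: $T$ local iterations, $K$ edge aggregations and $P$ cloud aggregations.

Yang, Fu, Bao, Yuan and Zomaya [1] introduced momentum into this architecture with HierMo. Their main theorem bounds the optimality gap by $\mathcal O(1/T)$ until it reaches a positive floor. Its constants depend on the trajectory. It does not give the accelerated rate associated with momentum, or show how much of each resource is necessary.

We answer these questions with Hierarchical FL with Anchored Momentum (HierAM), which has three steps. ① In every iteration, each worker takes one accelerated gradient step, damped towards one anchor per tier. ② When a tier aggregates, the worker resets that anchor to an average of its own recent iterates. ③ The aggregator returns a correction that pulls the extrapolated models of its children together.

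Let $\Delta_1$ and $\Delta_2$ be the worker-edge and edge-cloud diversities. For convex losses, we prove that the minimax error of three-tier FL is
$$\Theta\left(\frac{\beta R^2}{T^2}+\min\Big\{\frac{\beta R^2}{K^2},\frac{\Delta_1R}{K}\Big\}+\min\Big\{\frac{\beta R^2}{P^2},\frac{\Delta_2R}{P}\Big\}\right).\tag{1}$$

Deeper networks raise a question with no two-tier counterpart. All tiers operate concurrently, so the error might be governed by the worst tier alone. We show that their costs add. This requires one hard instance in which all tiers obstruct progress along the same direction.

Our contributions are as follows.

- We prove an accelerated upper bound for every tree and all weights, allowing stochastic gradients. Its constant is $2$ at every depth (Theorem 3).
- We prove a matching lower bound at fixed depth, and an additive lower bound whose constant does not depend on the depth (Theorem 4 and Corollary 1).
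- We extend the method to non-convex losses, and determine the minimax rate when the workers are non-convex and their average is convex (Theorems 5 and 6).
- We give one three-tier schedule that minimizes training time, up to a constant, for all computation and communication delays at once (Theorem 7).

Section II reviews earlier work, and Section III presents the model and the algorithm. Section IV contains the analysis, Section V selects the aggregation periods, and Section VI concludes. Complete proofs are in the Appendix.

## II. Related Work

### A. Momentum and Lower Bounds in Federated Learning

We use Nesterov's acceleration [4] in the stochastic form of Lan [5]. For identical workers, federated acceleration is studied in [6], and the two-tier minimax rate is known up to logarithms [7].

With uniform diversity $\Delta$ and $P$ rounds, local gradient descent has error $\mathcal O(\beta R^2/T+(\beta\Delta^2R^4)^{1/3}P^{-2/3})$ [8]. If diversity is bounded only at the optimum, zero-respecting methods cannot beat $\beta R^2/P^2$ [9]. For non-smooth losses, Arjevani and Shamir [10] prove a lower bound of order $\Delta R/P$, and communication sliding [11] attains the order $1/P$.

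Our lower bounds use several known devices: maxima of affine functions [12], local smoothing [13], random rotations [14], and offsets proportional to the norm [15]. Theorem 6 also adapts the alternating chain of [10] and the concealed next coordinate of [16]. The new ingredient for multiple tiers is the matrix inequality in Lemma 2.

### B. Multi-Tier Hierarchical Federated Learning

HierFAVG [3], HierMo [1] and hierarchical SGD [17] average models at each tier, and their bounds contain drift terms. MTGC [18] removes the drift with control variates. Its noise-free stationarity bound is of order $1/P$, whatever the values of $K$ and $T$. Hierarchical ADMM [19] is proved to converge asymptotically.

The closest work is that of Zhang and Jaillet [20]. Their multi-timescale primal-dual method applies to trees, and its round complexity is already linear in the diversity and in $1/\varepsilon$. It is designed for non-smooth losses and uses $\mathcal O(\varepsilon^{-2})$ local steps. Its optimality claim rests on the single-level bound of [10]. We take from [20] the idea of one proximal term and one extrapolated dual variable per time scale.

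Kovalev and Borodich [21] separate the oracle costs of smooth and monotone components by recursive sliding, with constants exponential in the number of levels. HierAM needs $\mathcal O(\varepsilon^{-1/2})$ local steps and has no such factor. We are not aware of an earlier lower bound that adds the costs of the tiers of a hierarchy.

## III. HierAM Problem Formulation

### A. Overview

The network is a rooted tree with $N$ workers at tier $0$ and the cloud at tier $m\ge1$. Worker $i$ has weight $w_i>0$ and loss $F_i$, where $\sum_iw_i=1$. We write $i\in v$ if worker $i$ belongs to the subtree of node $v$. Put $w_v=\sum_{i\in v}w_i$ and $F_v=\sum_{i\in v}w_iF_i/w_v$. Starting from the origin, we solve
$$\min_{x\in\mathbb R^d}F(x)\triangleq\sum_iw_iF_i(x).$$

Tier $j$ aggregates every $\tau_j$ iterations, where $\tau_0=1$ and $\tau_1\mid\tau_2\mid\dots\mid\tau_m\mid T$. The three-tier case is $m=2$, with $K_1=K$ and $K_2=P$.

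**Table I. Key Notations**

| Symbol | Meaning |
|---|---|
| $K_j=T/\tau_j$ | number of tier-$j$ aggregations, with $K_0=T$ |
| $[k]_j$ | tier-$j$ interval $\{(k-1)\tau_j+1,\dots,k\tau_j\}$ |
| $\delta_u$ | diversity between node $u$ and its parent |
| $\delta_{i,j}$ | $\delta_u$ for the tier-$(j-1)$ node $u$ containing $i$ |
| $\Delta_j=\sum_iw_i\delta_{i,j}$ | average diversity at tier $j$ |
| $n_j$ | effective group size: $1/n_j=\sum_iw_i^2/w_{v(i)}$, where $v(i)$ is the tier-$j$ node containing $i$ |

Each worker makes one oracle query per iteration. Suppose the lowest common ancestor of $i$ and $i'$ is at tier $j$, with $j=0$ if $i=i'$. We write $(i',s)\prec(i,t)$ if $[s,t)$ contains a multiple of $\tau_j$. This relation is transitive because the periods are nested.

An *algorithm* chooses the query of $(i,t)$ from a shared random seed and the answers at preceding pairs. Its output $\hat x$ may depend on the seed and all answers.

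### B. Worker Momentum, Anchors and Corrections

Worker $i$ maintains a query point $x_i$, a model $y_i$ and a momentum iterate $z_i$. For each tier $j$, it also stores an anchor $p_{i,j}$ and a correction $c_{i,j}$. The correction opposes disagreement, but becomes stale between aggregations. The anchor supplies the damping that compensates for this staleness.

For worker vectors $(r_i)$ and a node $u$, let $r_u=\sum_{i\in u}w_ir_i/w_u$. For an aggregator $v$, let $\tilde r_v$ be the average of $r_u$ over its children, with weights $w_u\delta_u$. If all these weights vanish, set $\tilde r_v=0$.

### C. HierAM Algorithm

With the constants of Section IV-A, set
$$S_t=\frac{t(t+1)}2,\qquad b_{j,k}=\sum_{t\in[k]_j}t,\qquad B_j=\tau_jT,\qquad\lambda=2\beta+\frac{\sigma T^{3/2}}R.$$
Initialize $y_i^0=z_i^0=p_{i,j}^0=c_{i,j}^1=0$.

*1) Worker update.* At iteration $t$, let $k_j=\lceil t/\tau_j\rceil$. The query point and the new model are
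$$x_i^t=\frac{S_{t-1}y_i^{t-1}+tz_i^{t-1}}{S_t},\qquad y_i^t=\frac{S_{t-1}y_i^{t-1}+tz_i^t}{S_t}.\tag{2}$$
Given the oracle gradient $g_i^t$ at $x_i^t$, the vector $z_i^t$ solves the following linear equation, whose coefficients are scalars:
$$g_i^t+\frac\lambda t(z_i^t-z_i^{t-1})+\sum_{j=1}^mh_{i,j}^t=0,\qquad h_{i,j}^t\triangleq c_{i,j}^{k_j}+\frac{B_j\delta_{i,j}}{Rb_{j,k_j}}\big(z_i^t-p_{i,j}^{k_j-1}\big).\tag{3}$$

*2) Edge and cloud updates.* When $t=k\tau_j<T$, worker $i$ computes
$$p_{i,j}^k=\frac1{b_{j,k}}\sum_{s\in[k]_j}sz_i^s,\qquad r_i=S_ty_i^t+b_{j,k+1}p_{i,j}^k,$$
and uploads $r_i$. Each tier-$j$ node $v$ returns to the workers in its child $u$ the correction
$$c_{i,j}^{k+1}=\frac{\delta_u}{B_jR}(r_u-\tilde r_v).\tag{4}$$
The output is $\hat x=\sum_iw_iy_i^T$.

*3) Base tier.* The method can also be run from a base tier $q\in\{0,\dots,m\}$. The tier-$q$ nodes then act as the workers and take $K_q$ steps. Each step uses the weighted average of the gradients that their workers compute at one point during $\tau_q$ iterations. In the parameters, $T,\tau_j,\sigma$ become $K_q,\tau_j/\tau_q,\sigma/\sqrt{n_q\tau_q}$.

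## IV. Convergence Analysis of HierAM

### A. Preliminaries

**Assumption 1.** Each $F_i$ is $\beta$-smooth, and $F$ has a global minimizer $x^*$ with $\|x^*\|\le R$. Here $\beta,R>0$.

**Assumption 2.** For every node $u$ with parent $v$ and every $x$, we have $\|\nabla F_u(x)-\nabla F_v(x)\|\le\delta_u$.

**Assumption 3.** Given the past, the oracle gradients are unbiased, independent across workers, and have variance at most $\sigma^2$. When $\sigma=0$, the oracle may also return function values.

Assumption 2 is the diversity condition of [1], imposed at each tier. The $\rho$-Lipschitz losses of [1] satisfy it with $\Delta_1=\delta$ and $\Delta_2=2\rho$. We do not need Lipschitz losses.

For lower bounds, we use *regular* trees: the weights are equal, every tier-$j$ node has the same even number $C_j$ of children, and $\delta_{i,j}=\Delta_j$. The *minimax error* is the smallest worst-case value of $\mathbb EF(\hat x)-F(x^*)$ that an algorithm can achieve, with the supremum taken over dimensions. We denote it by $\mathcal E$ when every $F_i$ is convex, and by $\tilde{\mathcal E}$ when only $F$ must be convex. Define
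$$E_0=\frac{\beta R^2}{T^2},\qquad E_j=\min\Big\{\frac{\beta R^2}{K_j^2},\frac{\Delta_jR}{K_j}\Big\}\quad(1\le j\le m).$$

### B. Stacked Update

Bold symbols denote stacked worker vectors, with inner product $\langle\mathbf x,\mathbf y\rangle=\sum_iw_i\langle x_i,y_i\rangle$. Let $\mathbf x^*=(x^*,\dots,x^*)$. The function $f(\mathbf x)=\sum_iw_iF_i(x_i)$ is $\beta$-smooth and has gradient $(\nabla F_i(x_i))_i$.

For $i\in u$, where $u$ is a child of a tier-$j$ node $v$, define
$$(\Lambda_j\mathbf x)_i=\delta_ux_i,\qquad(M_j\mathbf x)_i=\delta_u(x_u-\tilde x_v).$$
Then
$$\langle\mathbf y,M_j\mathbf x\rangle=\sum_uw_u\delta_u\langle y_u-\tilde y_v,x_u-\tilde x_v\rangle.$$
Thus $M_j$ is self-adjoint and $M_j\mathbf x^*=0$. Jensen's inequality gives $0\preceq M_j\preceq\Lambda_j$. We write $\|\mathbf x\|_M^2=\langle\mathbf x,M\mathbf x\rangle$.

### C. Convergence Analysis

We first bound the loss incurred by averaging the worker models.

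**Theorem 1.** *Suppose every $F_i$ is convex and Assumption 2 holds. For any $\mathbf y$, its mean $\bar y=\sum_iw_iy_i$ satisfies*
$$F(\bar y)\le f(\mathbf y)+\sum_{j=1}^m\sqrt{\Delta_j}\,\|\mathbf y\|_{M_j}.$$

*Proof sketch.* Linearize at $\bar y$ and split each gradient along its path to the cloud. See Appendix A. ∎

Each tier controls its own term in this bound, regardless of what the other tiers do.

**Theorem 2.** *For every tier $j\ge1$, the iterates of HierAM satisfy*
$$\sum_{t=1}^Tt\langle\mathbf h_j^t,\mathbf z^t-\mathbf x^*\rangle\ge\frac{\|S_T\mathbf y^T\|_{M_j}^2}{2B_jR}-\frac{B_j\Delta_jR}2.$$

*Proof sketch.* The corrections telescope up to an error quadratic in the movement of the anchor. The damping cancels that error. See Appendix B. ∎

**Theorem 3.** *Under Assumptions 1–3 with convex $F_i$, HierAM with base tier $q$ satisfies*
$$\mathbb EF(\hat x)-F(x^*)\le2U_q,\qquad U_q\triangleq\frac{\beta R^2}{K_q^2}+\frac{\sigma R}{\sqrt{n_qT}}+\sum_{j>q}\frac{\Delta_jR}{K_j}.$$
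*If $\sigma=0$, the best $q$ gives error at most $2\sum_{j=0}^mE_j$.*

*Proof sketch.* Insert Theorem 2 into the accelerated descent inequality, and apply Theorem 1. See Appendix C. ∎

**Theorem 4.** *Consider a regular tree with $\sigma=0$.*

*(a) For every $j\in\{0,\dots,m\}$, we have $\mathcal E\ge E_j/2560$.*

*(b) Let $W\subseteq\{1,\dots,m\}$ be a nonempty set of tiers with distinct periods. Put $K_*=\max_{j\in W}K_j$ and $K_\circ=\min_{j\in W}K_j$. If $K_*\le K_\circ^2$ and $C_j\ge K_*$ for all $j\in W$, then*
$$\mathcal E\ge\frac1{2560}\sum_{j\in W}E_j.$$

*Proof sketch.* We prescribe the Gram matrix of the gradients, one tier at a time. Future changes in a worker's gradient are orthogonal to everything it can know. Raising the final error by $aR$ at tier $j$ uses diversity of order $aK_j$. See Appendix D. ∎

**Corollary 1.** *On regular trees, the following hold.*

*(a) If $\sigma=0$ and $m$ is fixed, then $\mathcal E=\Theta(\sum_{j=0}^mE_j)$. In particular, (1) holds for all parameter values.*

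*(b) Suppose $\sigma=0$, the periods $\tau_1,\dots,\tau_m$ are distinct, and every $C_j\ge K_1$. If $T\ge\tau_m^2/\tau_1$, then*
$$\frac1{5120}\sum_{j=0}^mE_j\le\mathcal E\le2\sum_{j=0}^mE_j.$$
*For smaller $T$, the upper bound is tight within $\mathcal O(\log\log4T)$.*

*(c) If $\sigma>0$ and $m$ is fixed, then $\mathcal E$ equals $\min\{\beta R^2,\min_qU_q\}$ within a factor $\mathcal O(\log^2N)$.*

*Proof.* See Appendix E. ∎

**Observation 1.** Take $K_j=2^{2m-j}$, $\Delta_j=\varepsilon K_j/R$ and $C_j=K_1$ for $j\ge1$, and let $\beta=\varepsilon K_1^2/R^2$. With diversity at only one tier, the minimax error is $\Theta(\varepsilon)$. With diversity at all tiers, it is $\Theta(m\varepsilon)$. Placing two-tier hard instances in orthogonal subspaces would split the budget $R^2$ and give only order $\sqrt m\,\varepsilon$.

### D. Non-Convex Losses

Theorem 1 needs convex workers. For other losses, we use a replay variant, HierAM-R. One leader runs the anchored iteration, and the other workers evaluate their gradients at its past query points. These return as delayed corrections, in the spirit of error feedback [22]. A tier-$j$ message now carries $\tau_j$ points. Appendix F gives the updates.

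Following [23], call $F$ *$\kappa$-quasar-convex*, for $0<\kappa\le1$, if
$$\kappa(F(x)-F(x^*))\le\langle\nabla F(x),x-x^*\rangle\quad\text{for all }x.$$

**Theorem 5.** *Let Assumptions 1 and 2 hold and let $\sigma=0$. Put $G_q=\sum_{j>q}\Delta_jR/\sqrt{K_j}$, and run HierAM-R with base tier $q$.*

*(a) Without any convexity, its plain version satisfies*
$$\frac1{K_q}\sum_{t=1}^{K_q}\langle\nabla F(x^t),x^t-x^*\rangle\le\frac{\beta R^2}{K_q}+3G_q.$$
*If $F$ is $\kappa$-quasar-convex, a uniformly random iterate therefore has expected gap at most $\kappa^{-1}(\beta R^2/K_q+3G_q)$.*

*(b) If $F$ is convex, its accelerated version has gap at most $2\beta R^2/K_q^2+6G_q$.*

*Proof sketch.* The anchors absorb the error caused by applying each correction two intervals late. See Appendix F. ∎

**Theorem 6.** *On a regular tree of fixed depth with $\sigma=0$,*
$$\tilde{\mathcal E}=\Theta\Big(\frac{\beta R^2}{T^2}+\sum_{j=1}^m\min\Big\{\frac{\beta R^2}{K_j^2},\frac{\Delta_jR}{\sqrt{K_j}}\Big\}\Big).$$

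*Proof sketch.* Two opposite non-convex perturbations conceal the even and the odd coordinates of a convex hard function. See Appendix G. ∎

### E. Comparison between HierAM and HierMo

Take $R=\|x^*\|$, $\tau_2\ge2$, and HierMo step size $\eta$. The bound in [1, Theorem 5], which is the explicit form of its Theorem 4, is
$$\frac1{2T\nu}+\rho J+\sqrt{\frac1{4T^2\nu^2}+\frac{\rho J}{\nu\tau_2}}.$$
Here $\nu>0$ is its product of trajectory constants, and $J$ is its drift term. The definitions there give $\nu\le2\eta/R^2$. The increment formula in its monotonicity proof gives $J\ge\eta^2\beta\delta\tau_2^2/4$.

The bound is therefore at least $R^2/(2\eta T)$, and at least $R\sqrt{\rho\eta\beta\delta\tau_2/8}$. A weighted geometric mean shows that, for every step size, it is at least
$$\big(\rho\beta\delta R^4/(16P)\big)^{1/3}.$$

For convex losses under the assumptions of [1], Theorem 3 gives
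$$2\min\Big\{\frac{\beta R^2}{T^2}+\frac{\delta R}K+\frac{2\rho R}P,\ \ \frac{\beta R^2}{K^2}+\frac{2\rho R}P,\ \ \frac{\beta R^2}{P^2}\Big\}.$$

The hypotheses differ in one respect. The theorem of [1] is stated without convexity. Its proof instead bounds $F(x)-F(x^*)$ by a trajectory-dependent multiple of $\|\nabla F(x)\|\|x-x^*\|$. Our gap bounds use convexity or quasar-convexity. These conditions imply such an inequality and are stronger, but they do not depend on the run.

## V. Aggregation Period Optimization

In the three-tier delay model of [1], training takes time $s_0T+s_1K+s_2P$, for delays $s_0,s_1,s_2\ge0$. The HierOPT procedure of [1] searches for a local minimum of an upper bound. Matching bounds allow a global choice.

For $\varepsilon>0$, put
$$T_\varepsilon=\sqrt{\frac{\beta R^2}\varepsilon},\qquad K_\varepsilon=\min\Big\{T_\varepsilon,\frac{(\Delta_1+\Delta_2)R}\varepsilon\Big\},\qquad P_\varepsilon=\min\Big\{T_\varepsilon,\frac{\Delta_2R}\varepsilon\Big\}.$$
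Round these up to $T^*,K^*,P^*\in\{1,2,4,\dots\}$.

**Theorem 7.** *For convex workers and $\sigma=0$, HierAM reaches error $6\varepsilon$ in $T^*$ iterations with periods $\tau_1=T^*/K^*$ and $\tau_2=T^*/P^*$. On a regular tree, every algorithm and periodic schedule with this guarantee has $T\ge cT^*$, $K\ge cK^*$ and $P\ge cP^*$, for a universal $c>0$.*

*Proof.* The rounded counts divide one another and make each $E_j\le\varepsilon$, so Theorem 3 applies. Conversely, Theorem 4(a) forces $E_j=\mathcal O(\varepsilon)$ for $j=0,1,2$. Solve these inequalities for $T,K,P$ and use $T\ge K\ge P\ge1$. ∎

This schedule does not depend on the delays, and its training time is within a universal factor of the optimum for all of them.

## VI. Conclusion

HierAM attains the minimax rate of smooth convex three-tier FL under bounded gradient diversity. In deeper networks the costs of the tiers add. Dropping the convexity of the workers changes each diversity term from $1/K_j$ to $1/\sqrt{K_j}$.

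The results are theoretical, and the algorithms use the problem constants. The lower bounds are high-dimensional, and the depth-independent one needs wide trees. The logarithmic gaps in Corollary 1(b) and (c) are not closed here. We do not claim that Theorem 5(a) is optimal.

## Appendix

Auxiliary notation is local to each subsection.

### A. Proof of Theorem 1

Convexity gives
$$F(\bar y)-f(\mathbf y)\le\sum_iw_i\langle\nabla F_i(\bar y),\bar y-y_i\rangle.$$
For $u$ with parent $v$, put $e_u=\nabla F_u(\bar y)-\nabla F_v(\bar y)$. Then $\nabla F_i(\bar y)$ is $\nabla F(\bar y)$ plus the vectors $e_u$ on the path from $i$ to the cloud. The term $\nabla F(\bar y)$ contributes zero.

The sum of $w_ue_u$ over any family of siblings vanishes. Hence the nodes $u$ of tier $j-1$ contribute
$$\sum_uw_u\langle e_u,\bar y-y_u\rangle=\sum_uw_u\langle e_u,\tilde y_v-y_u\rangle\le\sum_uw_u\delta_u\|y_u-\tilde y_v\|\le\sqrt{\Delta_j}\,\|\mathbf y\|_{M_j}.$$
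The last step is Cauchy–Schwarz. Summing over $j$ proves the theorem. ∎

### B. Proof of Theorem 2

*1) Anchor inequality.* Fix a tier and omit its index. For positive weights $a_t$ and any sequence $z^t$, put $b_k=\sum_{t\in[k]}a_t$, $p^k=\sum_{t\in[k]}a_tz^t/b_k$ and $p^0=0$. In any positive semidefinite inner product, let
$$e_k^2\triangleq\sum_{t\in[k]}\frac{a_t}{b_k}\|z^t-p^{k-1}\|^2=\|p^k-p^{k-1}\|^2+\sum_{t\in[k]}\frac{a_t}{b_k}\|z^t-p^k\|^2.\tag{5}$$
We have $2\langle z-p,z-x^*\rangle=\|z-p\|^2+\|z-x^*\|^2-\|p-x^*\|^2$. Average this over each interval, apply Jensen's inequality to $\|z^t-x^*\|^2$, and telescope:
$$2\sum_{k=1}^K\sum_{t\in[k]}\frac{a_t}{b_k}\langle z^t-p^{k-1},z^t-x^*\rangle\ge\sum_{k=1}^Ke_k^2+\|p^K-x^*\|^2-\|x^*\|^2.\tag{6}$$

Take $a_t=t$ and the inner product induced by $\Lambda$. Since $\|\mathbf x^*\|_\Lambda^2\le\Delta R^2$, the anchor part of $\mathbf h^t$ contributes at least
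$$\frac B{2R}\sum_k\|\mathbf p^k-\mathbf p^{k-1}\|_\Lambda^2-\frac{B\Delta R}2.\tag{7}$$

*2) Corrections.* Put $\mathbf Y^k=S_{k\tau}\mathbf y^{k\tau}$. By (2), $\mathbf Y^k=\mathbf Y^{k-1}+b_k\mathbf p^k$. By (4),
$$\mathbf c^k=\frac{M(\mathbf Y^{k-1}+b_k\mathbf p^{k-1})}{BR},$$
which also holds for $k=1$. Since $M\mathbf x^*=0$,
$$\begin{aligned}2BR\sum_{t\in[k]}t\langle\mathbf c^k,\mathbf z^t-\mathbf x^*\rangle&=2\langle\mathbf Y^{k-1}+b_k\mathbf p^{k-1},b_kM\mathbf p^k\rangle\\&\ge\|\mathbf Y^k\|_M^2-\|\mathbf Y^{k-1}\|_M^2-b_k^2\|\mathbf p^k-\mathbf p^{k-1}\|_M^2.\end{aligned}$$
Divide by $2BR$, sum over $k$ and add (7). The last term is absorbed because $b_k\le B$ and $M\preceq\Lambda$. ∎

### C. Proof of Theorem 3

First let $q=0$. By (2),
$$S_t(\mathbf y^t-\mathbf x^t)=t(\mathbf z^t-\mathbf z^{t-1})=S_{t-1}(\mathbf y^{t-1}-\mathbf x^t)+t(\mathbf z^t-\mathbf x^t).$$
Apply smoothness at $\mathbf x^t$, followed by convexity towards $\mathbf y^{t-1}$ and $\mathbf x^*$. Since $t^2\le2S_t$,
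$$S_tf(\mathbf y^t)\le S_{t-1}f(\mathbf y^{t-1})+tf(\mathbf x^*)+t\langle\nabla f(\mathbf x^t),\mathbf z^t-\mathbf x^*\rangle+\beta\|\mathbf z^t-\mathbf z^{t-1}\|^2.\tag{8}$$

Let $\boldsymbol\xi^t=\mathbf g^t-\nabla f(\mathbf x^t)$ and $\lambda'=\lambda-2\beta$. Substitute (3) into (8) and sum over $t$:
$$\begin{aligned}S_T\big(f(\mathbf y^T)-F(x^*)\big)\le{}&\frac{\lambda R^2}2-\sum_j\sum_tt\langle\mathbf h_j^t,\mathbf z^t-\mathbf x^*\rangle\\&-\sum_t\Big(t\langle\boldsymbol\xi^t,\mathbf z^t-\mathbf x^*\rangle+\frac{\lambda'}2\|\mathbf z^t-\mathbf z^{t-1}\|^2\Big).\end{aligned}$$
The second line vanishes if $\sigma=0$. Otherwise, $\mathbb E\langle\boldsymbol\xi^t,\mathbf z^{t-1}-\mathbf x^*\rangle=0$. Young's inequality then bounds the expectation of that line by $T^3\sigma^2/(2\lambda')=\sigma RT^{3/2}/2$.

Write $Y_j=\|S_T\mathbf y^T\|_{M_j}$. Theorems 1 and 2 give
$$S_T\big(\mathbb EF(\hat x)-F(x^*)\big)\le\beta R^2+\sigma RT^{3/2}+\sum_j\mathbb E\Big[\frac{B_j\Delta_jR}2+\sqrt{\Delta_j}Y_j-\frac{Y_j^2}{2B_jR}\Big].$$
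Each bracket is at most $B_j\Delta_jR$. Dividing by $S_T\ge T^2/2$ gives $2U_0$.

The proof uses the noise only through its conditional mean and its weighted mean square. For base tier $q$, the latter is at most $\sigma^2/(n_q\tau_q)$. The same proof on the tree above tier $q$ gives $2U_q$.

Finally, for $\sigma=0$, take the largest $q$ with $E_q=\beta R^2/K_q^2$. Then $U_q=\sum_{j\ge q}E_j$. ∎

### D. Proof of Theorem 4

*1) Prerequisite lemmas.* The first lemma is the random-rotation argument of [14], stated for our information order.

**Lemma 1.** *Let $\mathcal V$ be a finite-dimensional Euclidean space and $\theta>0$. For each pair $(i,t)$ with $t\le T$, fix a subspace $V_{i,t}\subseteq\mathcal V$ and a finite set $Z_{i,t}\subset V_{i,t}^\perp$. Assume $V_{i',s}\subseteq V_{i,t}$ whenever $(i',s)\prec(i,t)$. Let $\omega\in\mathcal V$ be orthogonal to every $V_{i,t}$.*

*Let the losses depend on a uniformly random linear isometry $U:\mathcal V\to\mathbb R^d$. Suppose each $(i,t)$ has a surrogate loss, determined by $U|_{V_{i,t}}$, which has the same value and gradient as $F_i$ at every $x$ satisfying*
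$$|\langle Uz,x\rangle|\le\theta\|x\|\quad\text{for all }z\in Z_{i,t}.\tag{9}$$
*Then, for large $d$, every algorithm satisfies $|\langle U\omega,\hat x\rangle|\le\theta\|\hat x\|$ with probability at least $1/2$. This remains true with any fixed number of parallel queries per pair.*

*Proof.* Run the algorithm with the surrogate answers. The query $x$ of $(i,t)$ is then determined by the seed and $U|_{V_{i,t}}$. Conditionally on these, $Uz$ is uniform on a sphere in a subspace of dimension at least $d-\dim\mathcal V$. By Chebyshev's inequality, (9) fails for $z$ with probability at most
$$\frac{\|z\|^2}{\theta^2(d-\dim\mathcal V)}.$$
The same argument applies to $\omega$ and $\hat x$. For large $d$, a union bound shows that nothing fails with probability at least $1/2$. On that event, induction on $t$ shows that the true and surrogate runs coincide. ∎

Put $n=2T$ and extend the intervals $[k]_j$ to $\{1,\dots,n\}$. Let $Q_j$ be the $n\times n$ matrix whose $(s,t)$ entry is $K_j$ if $s,t$ share a tier-$j$ interval, and $0$ otherwise.

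**Lemma 2.** *Let $0\le A'<A$. If $A'>0$, let $j'$ be a tier with $\tau_{j'}<\tau_j$; otherwise omit the term containing $j'$. There is a function $\phi$ on $\{1,\dots,n\}$ such that the matrix $\Phi(s,t)=\phi(\min\{s,t\})$ satisfies*
$$\Phi+A'^2Q_{j'}-A^2Q_j\succeq0,\qquad\max_t\phi(t)\le36K_j^2(A-A')^2+3K_jA^2.$$

*Proof.* For $p\in\mathbb R^n$, let $q_t=\sum_{s\ge t}p_s$ and $q_{n+1}=0$. With $\phi(0)=0$,
$$p^\top\Phi p=\sum_t(\phi(t)-\phi(t-1))q_t^2.\tag{10}$$

Suppose $A'>0$. Split each tier-$j$ interval into two consecutive unions of tier-$j'$ intervals. We can choose the first part to be a fraction $\vartheta\in[1/3,1/2]$ of the whole. Let $q_L,q_M,q_R$ be the values of $q$ at the start of the interval, at the start of its second part, and just after its end. Put
$$\bar q=(1-\vartheta)q_L+\vartheta q_R,\qquad\nu=\frac{K_j}{\vartheta(1-\vartheta)}\le\frac92K_j,\qquad\gamma=A^2-A'^2.$$

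The contribution of the interval to $p^\top Q_jp$ is
$$I=K_j(q_L-q_R)^2=\nu\big[(1-\vartheta)q_L^2+\vartheta q_R^2-\bar q^2\big].$$
By Cauchy–Schwarz, its contribution to $p^\top Q_{j'}p$ is at least
$$\frac{K_j(q_L-q_M)^2}\vartheta+\frac{K_j(q_M-q_R)^2}{1-\vartheta}=I+\nu(q_M-\bar q)^2.$$
Minimizing over $\bar q$ shows that $\gamma\bar q^2+A'^2(q_M-\bar q)^2\ge\gamma A'^2q_M^2/A^2$. Hence the contribution to $p^\top(A^2Q_j-A'^2Q_{j'})p$ is at most
$$\gamma\nu\Big[(1-\vartheta)q_L^2-\frac{A'^2}{A^2}q_M^2+\vartheta q_R^2\Big].\tag{11}$$
If $A'=0$, this bound holds with $\vartheta=1/2$ and no splitting.

Choose the increments of $\phi$ so that (10) is the sum of (11) over the $2K_j$ intervals. This proves the matrix inequality.

The three coefficients in (11) sum to $\nu\gamma^2/A^2\le18K_j(A-A')^2$. The value $\phi(t)$ contains these sums for all earlier intervals. Its own interval adds at most the first coefficient, $\gamma K_j/\vartheta\le3K_jA^2$. The bound on $\phi$ follows. ∎

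We now prove (b). For $W=\{j\}$, the proof does not use $C_j\ge K_*$, so it also proves (a) for $j\ge1$. We repeatedly use that distinct counts $K_j$ differ by a factor of at least two.

*2) Active tiers.* Put $e_j=E_j/R$ and $S=\sum_{j\in W}e_j$. We may assume $S>0$. For $j\in W$, let
$$\Gamma_j=\sum_{l\in W,\,l\ge j}K_le_l+K_\circ S.$$
Summing geometric series gives $\sum_{j\in W}\Gamma_j/K_j\le4S$.

Call $j\in W$ *active* if $\Gamma_j\le8K_je_j$. The inactive tiers contribute at most $S/2$ to $S$. From now on, sums over tiers run over active tiers only. Set
$$\eta=\frac1{160},\qquad a_j=\eta e_j,\qquad A_j=\sum_{l\le j}a_l,\qquad A=\sum_la_l\in[\eta S/2,\eta S].$$

Let $\bar j$ be the highest active tier. Let $j^-$ be the active tier preceding $j$, with $A_{j^-}=0$ if there is none. Lemma 2 supplies $\phi_j$ and $\Phi_j$ such that
$$H_j\triangleq\Phi_j+A_{j^-}^2Q_{j^-}-A_j^2Q_j\succeq0,\qquad\phi_j\le36K_j^2a_j^2+3K_jA_j^2.\tag{12}$$
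These matrices telescope: for active $j$,
$$A^2Q_{\bar j}+\sum_{l\ge j}H_l=\sum_{l\ge j}\Phi_l+A_{j^-}^2Q_{j^-}.\tag{13}$$

*3) Gradient vectors.* Choose $\xi_{j,1},\dots,\xi_{j,n}\in\mathbb R^n$ with Gram matrix $H_j$. Let $\bar g_t\in\mathbb R^{2K_{\bar j}}$ be $A\sqrt{K_{\bar j}}$ times the standard basis vector with index $\lceil t/\tau_{\bar j}\rceil$. The vectors $\bar g_t$ have Gram matrix $A^2Q_{\bar j}$.

Label the children of every tier-$j$ node by the $C_j$ signed standard basis vectors of $\mathbb R^{C_j/2}$. Let $\chi_j(i)$ be the label on the path of worker $i$. In the orthogonal direct sum $\mathcal V$ of the corresponding spaces, define
$$g_{i,t}=\bar g_t\oplus\bigoplus_j\chi_j(i)\otimes\xi_{j,t}.$$
The average of $g_{i,t}$ over all workers is $\bar g_t$.

Suppose the lowest common ancestor of $i,i'$ is at tier $l$. Their labels agree above tier $l$. By (13), the matrix $\langle g_{i,t},g_{i',s}\rangle$ is a linear combination of the matrices $\Phi_j$ and of the matrices $Q_j$ with $j\le l$.

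If $(i',s)\prec(i,t)$ and $t'\ge t$, then $Q_j(s,t')=0$ for $j\le l$, and $\Phi_j(s,t')=\phi_j(s)$ for all active $j$. Therefore
$$\langle g_{i,t'}-g_{i,t},g_{i',s}\rangle=0.\tag{14}$$

For one worker, (13) gives $\langle g_{i,t},g_{i,s}\rangle=\phi(\min\{s,t\})$, where $\phi=\sum_j\phi_j$. This function is nondecreasing, because $\phi(t')-\phi(t)=\|g_{i,t'}-g_{i,t}\|^2$ for $t'\ge t$. Consequently, for $t'\ge t$,
$$\langle g_{i,t'}-g_{i,t},g_{i,s}\rangle\ge0\ \text{ for all }s,\quad\text{with equality if }s\le t.\tag{15}$$

*4) Losses.* Put $\theta=A/(20n)$ and
$$f_i(x)=\max\Big\{-\frac{AR}2,\ \max_{t\le n}\big[\langle Ug_{i,t},x\rangle+2\theta(n+1-t)(\|x\|+R)\big]\Big\}.$$
Let $F_i(x)=\min_y\{f_i(y)+\frac\beta2\|x-y\|^2\}$ be its Moreau envelope, which is convex and $\beta$-smooth. At the minimizing point $y$,
$$\nabla F_i(x)=\beta(x-y)=U\sum_sp_sg_{i,s}+\varkappa r,\tag{16}$$
where $p_s\ge0$, $\sum_sp_s\le1$, $0\le\varkappa\le A/10$, and $r$ is a subgradient of the norm at $y$.

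We have $a_j\le\eta\beta R/K_j^2$, and hence $A_j\le\frac43\eta\beta R/K_j^2$. By (12), $\|g_{i,t}\|^2=\phi(t)\le44\eta\beta RA$. Thus $f_i$ is $L$-Lipschitz with $L=7\sqrt{\eta\beta RA}\le\beta R$. It follows that
$$\|x-y\|\le R,\qquad F_i\ge f_i-\frac{L^2}{2\beta}\ge f_i-\frac{AR}4.\tag{17}$$

Let $x^*=-RU(\mathbf 1\oplus0)/\sqrt{2K_{\bar j}}$, which has norm $R$. At $x^*$, every indexed piece is at most $-AR/\sqrt2+AR/5<-AR/2$. So $x^*$ minimizes every $F_i$, and $F(x^*)=-AR/2$.

*5) Diversity.* The children of a node at a tier that is not active have identical losses. Now let $j$ be active, and let $u$ be at tier $j-1$. Average (16) over $i\in u$, and bound the orthogonal components of its first term.

By (12) and (13), the component consisting of $\bar g$ and the tiers $l\ge j$ has squared norm at most
$$36\sum_{l\ge j}K_l^2a_l^2+7K_*A^2.$$

For an active tier $l<j$, each of the $C_l/2$ label axes is used by a fraction $2/C_l$ of the workers in $u$. That component therefore has squared norm at most $(2/C_l)\max_tH_l(t,t)$. By (12), $\sum_l\max_tH_l(t,t)\le44K_*^2A^2$. Since $C_l\ge K_*$, these components contribute at most $88K_*A^2$ in total. They are absent when $W$ is a singleton.

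Adding the remainder $A/10$ and using $\sqrt{K_*}\le K_\circ$, we obtain
$$\|\nabla F_u(x)\|\le6\sum_{l\ge j}K_la_l+10\sqrt{K_*}A\le10\eta\Gamma_j\le80\eta K_je_j\le\frac{\Delta_j}2.$$
The parent's gradient is an average of such vectors, so Assumption 2 holds.

*6) Information.* Let $V_{i,t}$ be spanned by $g_{i,t}$ and all $g_{i',s}$ with $(i',s)\prec(i,t)$. These spaces are nested as required, by transitivity. Take
$$Z_{i,t}=\{g_{i,t'}-g_{i,t}:t<t'\le n\},\qquad\omega=\bar g_n.$$
The orthogonality conditions of Lemma 1 follow from (14), (15) and $n=2T$. The surrogate is the Moreau envelope of $f_i$ with the pieces $t'>t$ deleted.

Suppose $x$ satisfies (9), and let $z=g_{i,t'}-g_{i,t}\in Z_{i,t}$. If $y\ne0$, then (16) reads
$$\Big(1+\frac{\varkappa}{\beta\|y\|}\Big)y=x-\frac1\beta U\sum_sp_sg_{i,s}.$$
By (15) and (17),
$$\langle Uz,y\rangle\le\theta\|x\|\le\theta(\|y\|+R).$$
This also holds if $y=0$. Thus every piece $t'>t$ is strictly below piece $t$ at $y$, and hence near $y$. By convexity, $y$ is also the minimizing point for the surrogate. The values and gradients agree, so Lemma 1 applies.

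With probability at least $1/2$, averaging the last piece over the workers and using (17) gives
$$F(\hat x)\ge\langle U\bar g_n,\hat x\rangle+2\theta\|\hat x\|-\frac{AR}4\ge-\frac{AR}4.$$
The gap is always nonnegative, so its expectation is at least
$$\frac{AR}8\ge\frac{\eta SR}{16}=\frac1{2560}\sum_{j\in W}E_j.$$
Some fixed $U$ attains this bound.

*7) The term $E_0$.* Apply the singleton construction to two workers with period $1$ and diversity $\beta R$, allowing $N$ parallel queries. It gives the lower bound $E_0/2560$. Now assign their average loss to all $N$ workers of the original tree. The two workers can simulate any algorithm on this instance, so the same bound holds. ∎

### E. Proof of Corollary 1

Part (a) follows from Theorems 3 and 4(a).

In (b), the condition on $T$ is equivalent to $K_1\le K_m^2$. Combine Theorem 4(b) for all tiers with Theorem 4(a) for $E_0$. For general $T$, group the tiers by the ranges $2^{2^s}\le K_j<2^{2^{s+1}}$, with one further group for $K_j=1$. Theorem 4(b) applies to each of these $\mathcal O(\log\log4T)$ groups.

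For (c), we use [7, Theorem 1]. Consider $M\ge2$ machines with a common convex loss under Assumptions 1 and 3. Suppose they communicate in $k$ rounds and each makes $H$ sequential queries per round. In high dimension, every randomized algorithm has worst-case expected error at least a universal constant times
$$\min\Big\{\beta R^2,\frac{\sigma R}{\sqrt{MHk}}\Big\}+\min\Big\{\frac{\beta R^2}{k^2\log^2M},\frac{\sigma R}{\sqrt{Hk}}\Big\}.$$

Merge each tier-$(j-1)$ subtree into one machine, so that $H=n_{j-1}\tau_j$ and $k=K_j$. For $j\le m$, put $\alpha_j=\beta R^2/K_j^2$ and $\varsigma_j=\sigma R/\sqrt{n_jT}$. Put $\alpha_{m+1}=\beta R^2$. Then
$$\min\{\alpha_j,\varsigma_{j-1}\}=\mathcal O(\mathcal E\log^2N)\qquad(1\le j\le m+1).$$

Define $D_0=\alpha_0$, $D_{m+1}=\min\{\alpha_{m+1},\varsigma_m\}$, and
$$D_j=\min\{\alpha_j,\ \Delta_jR/K_j+\varsigma_{j-1}\}\qquad(1\le j\le m).$$
Together with Theorem 4(a), the preceding bound gives $D_j=\mathcal O(\mathcal E\log^2N)$ for every $j$.

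Take the largest $q$ with $D_q=\alpha_q$. If $q=m+1$, then $\beta R^2=D_q$. Otherwise $U_q\le\sum_{j\ge q}D_j$. This proves the lower bound. The upper bound is attained by HierAM or by returning the origin. ∎

### F. Proof of Theorem 5

It suffices to treat $q=0$, since other base tiers follow by passing to the tree above them.

*1) Updates.* Choose a leader $i$ minimizing $\sum_j\delta_{i,j}/\sqrt{K_j}$. The minimum is at most the weighted average, $G_0/R$. Let $v_0=i,v_1,\dots,v_m$ be its path to the cloud.

- The plain version uses $a_t=1$, $x^t=z^{t-1}$ and $\lambda_0=\beta$.
- The accelerated version uses $a_t=t$, the recursion (2) and $\lambda_0=2\beta$. It returns $y^T$.

Start from $z^0=y^0=0$, and define $b_{j,k}$ and $p_j^k$ as in Appendix B. Set
$$d_j^t=\nabla F_{v_j}(x^t)-\nabla F_{v_{j-1}}(x^t),\qquad D_j^k=\sum_{t\in[k]_j}a_td_j^t,\qquad D_j^{-1}=D_j^0=0.$$
Let $B_j=\tau_ja_T$ and $\lambda_j=3B_j\delta_{i,j}\sqrt{K_j}/R$. The leader obtains $z^t$ from
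$$a_t\nabla F_i(x^t)+\lambda_0(z^t-z^{t-1})+\sum_j\frac{a_t}{b_{j,k_j}}\Big[D_j^{k_j-2}+\lambda_j\big(z^t-p_j^{k_j-1}\big)\Big]=0.\tag{18}$$

Consider another worker whose lowest common ancestor with the leader is at tier $l$. It receives the points of each tier-$l$ interval when that interval ends. It evaluates one per iteration during the next interval, and reports at the end of it. Thus the leader knows $D_j^k$ after iteration $(k+1)\tau_j$, as (18) requires.

*2) One tier.* We have $\nabla F(x^t)=\nabla F_i(x^t)+\sum_jd_j^t$. Substitute (18) into $\sum_ta_t\langle\nabla F(x^t),z^t-x^*\rangle$, and consider the terms of one tier. Omit its index and write $\delta=\delta_{i,j}$. If $\delta=0$, these terms vanish.

Otherwise, define $e_k$ by (5) for $k\le K$. Set
$$p^{K+1}=p^{K+2}=x^*,\qquad e_{K+1}=\|p^K-x^*\|,\qquad e_{K+2}=0,\qquad e^2=\sum_ke_k^2.$$
The terms containing $d^t$ and $D^k$ sum to
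$$\sum_{k=1}^K\sum_{t\in[k]}a_t\langle d^t,z^t-p^{k+2}\rangle\le B\delta\sum_{k=1}^K(e_k+e_{k+1}+e_{k+2})\le3B\delta\sqrt K\,e=\lambda Re.$$
The first inequality uses (5) and the triangle inequality. By (6), the anchor terms contribute at most $\lambda(R^2-e^2)/2$. The total for the tier is therefore at most $\lambda R^2$.

*3) Conclusion.* Summing over the tiers gives
$$\sum_ta_t\langle\nabla F(x^t),z^t-x^*\rangle\le\frac{\lambda_0}2\Big(R^2-\sum_t\|z^t-z^{t-1}\|^2\Big)+3Ta_TG_0.\tag{19}$$

For (b), sum (8) with $F$ in place of $f$, insert (19), and divide by $S_T$.

For (a), smoothness gives
$$\langle\nabla F(x^t),x^t-z^t\rangle\le F(z^{t-1})-F(z^t)+\frac\beta2\|z^t-z^{t-1}\|^2.$$
Add these inequalities to (19), use $F(0)-F(z^T)\le\beta R^2/2$, and divide by $T$. ∎

### G. Proof of Theorem 6

The upper bound follows from Theorem 5(b), choosing $q$ as in Appendix C. The lower bound of order $E_0$ follows from Theorem 4. It remains to prove the lower bound for each tier $j\ge1$.

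*1) Construction.* Put $n=K_j+1$ and $b=R/(12n^{3/2})$. On $\mathbb R^n\times\mathbb R^d$, define the convex, $2$-Lipschitz function
$$\psi(s,x)=\max\Big\{-\frac R{\sqrt n},\ \ 2\|x\|-3R,\ \ \max_{r\le n}(-s_r-4br)\Big\}.$$
Let $\Psi$ be its Moreau envelope with penalty $\|\cdot\|^2/b$. Then $\Psi$ is convex, $2$-Lipschitz and $(2/b)$-smooth, and $\psi-b\le\Psi\le\psi$.

The minimizing point in the envelope lies within distance $b$ of the argument. Hence pieces that are dominated by a retained piece on that ball can be deleted without changing the value.

Fix a smooth scalar function $\zeta$ that vanishes on $[-b/2,b/2]$, equals the identity outside $[-b,b]$, and satisfies $|\zeta(t)|\le|t|$. By rescaling a fixed such function, we have $\zeta'=\mathcal O(1)$ and $\zeta''=\mathcal O(1/b)$. Let $\zeta_{\rm e}$ apply $\zeta$ to the even coordinates only, and $\zeta_{\rm o}$ to the odd coordinates only. Define
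$$G_\pm(s,x)=\Psi(s,x)\pm\big[\Psi(\zeta_{\rm e}s,x)-\Psi(\zeta_{\rm o}s,x)\big],\qquad F_\pm(x)=\mu G_\pm(U^\top x,x).$$

At every tier-$j$ node, give $F_+$ to all workers under half of its children, and $F_-$ to the rest. The global loss $F(x)=\mu\Psi(U^\top x,x)$ is convex, and the other tiers have zero diversity.

By the chain rule, $F_\pm$ are $\mathcal O(\mu)$-Lipschitz and $\mathcal O(\mu/b)$-smooth. The smoothness and diversity conditions therefore hold for $\mu=c\min\{\Delta_j,\beta b\}$, with a universal $c>0$. The minimum of $F$ is $-\mu R/\sqrt n$, attained at $x^*=RU\mathbf 1/\sqrt n$.

*2) Concealed coordinates.* If $r<r'$ and $|s_r|,|s_{r'}|\le b$, then piece $r$ dominates piece $r'$ on the ball of radius $b$. The same is true at $\zeta_{\rm e}s$ and $\zeta_{\rm o}s$.

Let $l$ be even, and consider the open set on which $|s_r|<b/2$ for all $r\ge l$. We claim that $G_+$ does not depend on $s_l,\dots,s_n$ there. All pieces after $l$ can be deleted, and two cases remain.

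- If some $r<l$ has $|s_r|\le b$, then piece $l$ can also be deleted in all three terms.
- Otherwise, $s$ and $\zeta_{\rm o}s$ agree in their first $l$ coordinates, so the first and third terms cancel. The remaining term has $(\zeta_{\rm e}s)_l=0$.

This proves the claim. The same holds for $G_-$ when $l$ is odd.

If $\|x\|>4R$ and $\|s\|\le\|x\|$, the piece $2\|x\|-3R$ dominates all others on the ball. In that region, $G_\pm$ does not depend on $s$.

*3) Information.* During $[k]_j$, assign to a worker with $F_+$ the even number $l\in\{k,k+1\}$. Assign the odd one to a worker with $F_-$. Let $V_{i,t}$ be spanned by the first $l-1$ basis vectors of $\mathbb R^n$, and let $Z_{i,t}$ consist of the others.

A preceding pair either lies in an earlier interval or has the same sign, so these spaces are nested as required. The surrogate replaces $U^\top x$ by its projection onto $V_{i,t}$. By step 2, Lemma 1 applies with $\theta=b/(10R)$ and with $\omega$ the last basis vector.

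On the event of that lemma,
$$\Psi(U^\top\hat x,\hat x)\ge-\frac b2-4bn-b\ge-\frac R{2\sqrt n}.$$
Here we use piece $n$ if $\|\hat x\|\le4R$, and the norm piece otherwise. The expected gap is therefore at least
$$\frac{\mu R}{4\sqrt n}=\Omega\Big(\min\Big\{\frac{\Delta_jR}{\sqrt{K_j}},\frac{\beta R^2}{K_j^2}\Big\}\Big).$$
Some fixed $U$ attains this bound. ∎
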